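# Degree Thresholds for Cancelling Label Skew in Decentralized SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-dependent topologies for Decentralized SGD (D-SGD) try to make every neighborhood representative of the global data. With $K$ classes and few classes per agent, this takes degree of order $K$. We ask how much of the bias of D-SGD a single fixed mixing matrix can remove at smaller degree. We show that degree 6 removes the first-order bias of the network average exactly, for all losses with Lipschitz Hessians at once, when there are $n=\tilde\Omega(K^2)$ agents with well-conditioned class proportions. The matrix is found by linear programming, and it lowers the non-convex transient time of unmodified D-SGD from $O(n^3)$ to $O(n^{5/3})$. Symmetric matrices need degree $\Omega(K)$ for the same effect. For least squares with one class per agent, we determine the trade-off at every order. Up to logarithmic factors, a rapidly mixing matrix of degree $d$ can reduce the bias to $O(\eta^m)$, where $\eta$ is the stepsize, if and only if $n\gtrsim K(K/d)^{m-1}$.

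## 1 Introduction

In D-SGD (Lian et al., 2017), agents alternate local gradient steps with averaging over a sparse graph. Heterogeneous data make their models drift apart, and this drift biases the algorithm. Le Bars et al. (2023) showed that the drift is controlled by *neighborhood heterogeneity*, the distance between neighborhood-averaged gradients and the global gradient. Under label skew, they learn a topology whose neighborhoods approximately reproduce the global class proportions.

This objective has a price. If each agent holds one of $K$ classes, a representative neighborhood has at least $K$ members. Their synthetic experiment shows an elbow at exactly this size. With hundreds of classes, such graphs are no longer sparse. This suggests a question: *what can a fixed topology cancel when no neighborhood can be representative?*

Our first contribution identifies what must be cancelled. The drifts sum to zero, so at first order they affect the network average only if an agent's drift is correlated with its own data. We measure this correlation by *label feedback* coefficients. Cancelling the first-order feedback imposes $K^2$ equations on the topology, whereas representative neighborhoods impose $nK$. We show that these two conditions determine the worst-case complexity exponent of noiseless D-SGD.

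Our second and main contribution determines the degree needed to cancel the feedback. For $K$ equally frequent classes and one class per agent, the results are as follows.

| Goal | Requirement |
|---|---|
| Representative neighborhoods | $d\ge K$ |
| No first-order bias, symmetric matrix | $d\ge K/3$ |
| No first-order bias, general matrix | $d=6$ suffices if $n\ge CK^2\log^3 n$ |
| Least-squares bias $O(\eta^m)$, rapid mixing | threshold at $n\approx K(K/d)^{m-1}$ |

Thus a large number of agents can replace a large degree, provided that the weights are not symmetric.

## 2 Related Work

**Data-dependent topologies.** Bellet et al. (2022), Le Bars et al. (2023) and Dandi et al. (2022) choose edges or weights to make neighborhoods representative. Our matrices leave neighborhood heterogeneity large.

**Rates for D-SGD.** On heterogeneous data, the non-convex bounds of Koloskova et al. (2020), Le Bars et al. (2023) and Takezawa et al. (2026) contain a term of order $\varepsilon^{-3/2}$. It gives a transient time of order $n^3$, even on expanders. Li and Wai (2024) use a Taylor expansion of the gradients to obtain $n^{5/3}$ when the local Hessians nearly coincide, and their bound returns to $n^3$ otherwise. We use the same expansion but need no similarity between Hessians. Methods with several gossip rounds per step reach $\tilde O(n)$ (Yuan et al., 2022). We keep one round and one fixed matrix.

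**Bias expansions.** The closest analysis is that of Versini et al. (2026). They compute the first-order bias of D-SGD for symmetric matrices and strongly convex losses, and remove it by extrapolating between two runs. Huo et al. (2023) expand the bias of Markovian linear stochastic approximation to all orders. Our feedback coefficients are the terms of such an expansion under label skew. What is new here is the construction of sparse matrices on which they vanish, together with the limits of such constructions.

**Tools.** We borrow the Poisson-equation correction from stochastic approximation (Benveniste et al., 1990), 2-lifts from Bilu and Linial (2006), and an $\ell_1$ sampling argument from Talagrand (1990) and Cohen and Peng (2015). We also use the link between linear codes and limited independence (Alon et al., 1986). De Bruijn graphs were used for averaging by Delvenne et al. (2009).

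## 3 Preliminaries

**Problem setting.** The agents minimize $f=\frac1n\sum_i f_i$, where $f_i(\theta)=\mathbb E F_i(\theta,Z_i)$ and $f^\star=\inf f>-\infty$. Label skew means that
$$f_i=\sum_{k=1}^K\pi_{ik}h_k ,$$
where $h_k$ is the loss on class $k$ and the rows of $\Pi=(\pi_{ik})$ are probability vectors. Their mean is $\bar\pi$, and $2\le K\le n$. In the *pure partition*, each agent holds one class and each class is held by $n/K$ agents. The letters $c,C$ denote positive absolute constants.

**Decentralized SGD.** From a common point $\theta^{(0)}$, and with independent samples, the agents iterate
$$\theta_i^{(t+1)}=\sum_jW_{ij}\big(\theta_j^{(t)}-\eta\nabla F_j(\theta_j^{(t)},Z_j^{(t)})\big).$$
We study the average $\bar\theta^{(t)}$ and write $f_0=f(\theta^{(0)})-f^\star$.

The matrix $W$ is nonnegative and doubly stochastic, with $W^t\to J=\frac1n\mathbf 1\mathbf 1^\top$. Its *degree* is the largest number of nonzero entries in a row or column. Set
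$$A=W-J,\qquad M=\sum_{t\ge1}A^t,\qquad t_W=\min\{t\ge1:\|A^t\|\le 1/(2n)\},$$
where $\|\cdot\|$ is the operator norm. Note that $M\mathbf 1=M^\top\mathbf 1=0$.

**General assumptions.** Theorem 1 uses the following conditions, for all $i$ and $\theta$.

**Assumption 1** (Smoothness). $\nabla F_i(\cdot,Z)$ is $L$-Lipschitz for every $Z$, and $\nabla^2f_i$ is $Q$-Lipschitz.

**Assumption 2** (Variance). $\mathbb E\|\nabla F_i(\theta,Z_i)-\nabla f_i(\theta)\|^2\le\sigma^2$.

**Assumption 3** (Mixing). $\|A\|^2\le1-p$ for some $p>0$.

**Assumption 4** (Neighborhood heterogeneity). $\mathbb E\big(\frac1n\sum_i\|\sum_jA_{ij}\nabla F_j(\theta,Z_j)\|^2\big)^2\le\tau^4$.

Compared with Le Bars et al. (2023), we add Lipschitz Hessians and take a fourth moment in Assumption 4.

## 4 Joint Effect of Topology and Label Skew

### 4.1 Label Feedback

For small $\eta$, agent $i$ is displaced from the average by about $-\eta\sum_jM_{ij}\nabla f_j$. The average gradient therefore changes by about $\eta$ times
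$$\kappa=\sup_\theta\Big\|\frac1n\sum_{i,j}M_{ij}\nabla^2f_i(\theta)\nabla f_j(\theta)\Big\| .$$
Under label skew, the topology enters this sum only through $\Pi^\top M\Pi$.

**Definition.** Let $D_k=\operatorname{diag}(\pi_{1k},\dots,\pi_{nk})$. The *feedback coefficients* of length $j$ are
$$\mathcal E(k_1,\dots,k_j)=\tfrac1n\mathbf 1^\top D_{k_1}MD_{k_2}M\cdots MD_{k_j}\mathbf 1 .$$
We say that $W$ has *order $m$* if all coefficients of lengths $2,\dots,m$ vanish.

Order 2 means $\Pi^\top M\Pi=0$, which gives $\kappa=0$ for every choice of class losses. Representative neighborhoods, that is $A\Pi=0$, give every order. But order 2 does not require them.

**Example 1** (Four classes, two neighbors). Index eight agents by $(z_0,z_1,z_2)\in\mathbb F_2^3$. This agent holds class $(z_1,z_0+z_2)$ and averages agents $(z_1,z_2,0)$ and $(z_1,z_2,1)$. Every neighborhood misses half of the classes, yet $W$ has order 2 (Appendix A).

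For least squares, the order is the order of the bias. Suppose that the $h_k$ are quadratic, with Hessians between $\mu I\succ0$ and $LI$, and that $\eta\le1/L$. Let $\theta^\star$ minimize $f$, and put $\bar\theta_\eta=\lim_t\mathbb E\bar\theta^{(t)}$ and $\zeta_\star^2=\frac1n\sum_i\|\nabla f_i(\theta^\star)\|^2$.

**Proposition 1.** *If $W$ has order $m$ and $\rho=\eta L\|M\|$ satisfies $\rho\le\frac12$ and $\rho^m\le\mu/(4L)$, then*
$$\|\bar\theta_\eta-\theta^\star\|\le4\rho^m\zeta_\star/\mu .$$
*Conversely, if $\bar\theta_\eta-\theta^\star=O(\eta^m)$ as $\eta\to0$ for all such losses, then $W$ has order $m$.*

### 4.2 Convergence Analysis

The next theorem covers general losses. It is proved in Appendix B, and the other results are proved in Appendices C and D.

**Theorem 1.** *Let Assumptions 1–4 hold and let $\eta\le cp/(L\log K)$. Put*
$$\Gamma=\frac{L^2\tau}{p^2}+\frac{Q\tau^2}{p^4},\qquad V=\frac{L\eta\sigma^2}{n}+\eta^2\kappa^2+\eta^4\Gamma^2 .$$

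***Strongly convex case.*** *If $f$ is $\mu$-strongly convex, then $\mathbb Ef(\bar\theta^{(T)})-f^\star\le2(1-\mu\eta)^Tf_0+CV/\mu$.*

***Non-convex case.*** *For a suitable $\eta$, we have $\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar\theta^{(t)})\|^2\le\varepsilon$ whenever*
$$T\ge C\Big(\frac{L\sigma^2}{n\varepsilon^2}+\frac{\kappa}{\varepsilon^{3/2}}+\frac{\sqrt\Gamma}{\varepsilon^{5/4}}+\frac{L\log K}{p\varepsilon}\Big)f_0. \tag{1}$$

**Comparison to prior results.** We always have $\kappa\le2L\tau/p$, and this bound recovers the $\varepsilon^{-3/2}$ term of Le Bars et al. (2023). For a matrix of order 2 that term is absent. With $L,Q,\sigma,\tau,p,f_0$ fixed, the first term of (1) then dominates after $O(n^{5/3})$ iterations instead of $O(n^3)$.

These exponents are exact. Consider problems with exact gradients, $f_0\le1$, and class losses that have 1-Lipschitz gradients and Hessians and satisfy $\|\nabla h_k-\nabla h_l\|\le1$. For each problem, take the first time at which $\|\nabla f(\bar\theta^{(t)})\|^2\le\varepsilon$ under its best constant stepsize. Let $T(\varepsilon)$ be the supremum over these problems.

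**Proposition 2.** *Fix $\Pi$ and $W$ with $\|A\|<1$. As $\varepsilon\to0$,*
$$T(\varepsilon)=\begin{cases}\Theta(\varepsilon^{-1})&\text{if }A\Pi=0,\\ \Theta(\varepsilon^{-5/4})&\text{if }A\Pi\ne0\text{ and }\Pi^\top M\Pi=0,\\ \Theta(\varepsilon^{-3/2})&\text{if }\Pi^\top M\Pi\neq0.\end{cases}$$

## 5 Learning the Topology

### 5.1 Obstructions to Sparsity

Measure the skew by $\chi=\|\Pi\|_F^2/(n\|\bar\pi\|^2)$. It equals $K$ for the pure partition. It is at least $K/s$ if classes are equally frequent and each agent holds at most $s$ of them.

**Proposition 3.** *Let $W$ have degree $d$.*

1. *If $A\Pi=0$, then $d\ge\chi$.*
2. *If $W$ is symmetric and has order 2, then $d\ge\chi/3$.*
3. *If $W$ has order 2, then $\min_iW_{ii}\le2t_W/\chi$.*

When the skew is strong, a sparse and rapidly mixing solution must therefore give up two usual design choices: symmetric weights, and substantial weight on every agent's own model.

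### 5.2 Degree Six by Linear Programming

Assume that the rows of $\Pi$ are not all equal. Let the columns of $U\in\mathbb R^{n\times r}$ be an orthonormal basis of the column space of $(I-J)\Pi$, and let $u_i$ be the rows of $U$. Order 2 is equivalent to $U^\top MU=0$.

Define the *leverage* $\ell=\max_i\|u_i\|^2$. It satisfies $1/n\le\ell\le1/\lambda_{\min}(\Pi^\top\Pi)$. Thus $\ell=O(K/n)$ whenever $\Pi^\top\Pi\succeq c\frac nKI$, and $\ell\le K/n$ for the pure partition.

The equation $U^\top MU=0$ is nonlinear in $W$. We make it linear by pairing the agents and adjusting only the part of $W$ that acts on differences within pairs.

**Algorithm 1.** Input: $\Pi$, with $n=2N$.

1. Split the agents uniformly at random into pairs $\{a^+,a^-\}$, $a\in[N]$. Let $X$ and $Y$ have rows $x_a=(u_{a^+}+u_{a^-})/\sqrt2$ and $y_a=(u_{a^+}-u_{a^-})/\sqrt2$.
2. Let $B_0=(P_1+P_2+P_3)/3$, for independent uniform $N\times N$ permutation matrices. Select $q=\lfloor N/4\rfloor$ vertex-disjoint non-loop arcs of $P_1$.
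3. Relabel the vertices of $B_0$ by an independent uniform permutation. Call the resulting matrix $B$ and the selected arcs $(a_s,b_s)$. Put $M_B=\sum_{t\ge1}(B-J_N)^t$, where $J_N=\frac1N\mathbf 1\mathbf 1^\top$.
4. Find $\lambda\in[-\frac16,\frac16]^q$ such that $\sum_s\lambda_sy_{a_s}y_{b_s}^\top=-X^\top M_BX$.
5. With $\Lambda=\sum_s\lambda_se_{a_s}e_{b_s}^\top$, output $W_{a^\pm b^\pm}=\frac12(B_{ab}+\Lambda_{ab})$ and $W_{a^\pm b^\mp}=\frac12(B_{ab}-\Lambda_{ab})$.

**Theorem 2.** *Let $n$ be even and $n\ell^2\log^3n\le c$. With probability at least $1/2$, Algorithm 1 succeeds and returns a doubly stochastic matrix of degree at most 6, with $p\ge1/10$ and $\Pi^\top M\Pi=0$.*

Success can be checked, so the algorithm can be repeated. It uses only the class proportions, and its output serves every model and loss.

Together with Propositions 2 and 3, this settles the best exponent for the pure partition when $n\ge CK^2\log^3n$ is even. For every degree $6\le d<K$ it is $5/4$. Among symmetric matrices of degree $d<K/3$ it is $3/2$.

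### 5.3 Higher Orders

By Proposition 2, higher orders do not improve the exponent for general losses. For least squares, each order gains a power of $\eta$ in the bias.

**Theorem 3.** *Consider the pure partition and let $m\ge2$.*

1. *If $W$ has degree $d$ and order $m$, then*
$$n\ge K\Big(\frac{K}{2t_W\,d}\Big)^{m-1}.$$
2. *Let $d$ be a prime power, $K=d^s$ with $s\ge2$, and $n=d^N$. If*
$$n>2K\Big(\frac{NK}{d}\Big)^{m-1},$$
*then some placement of the agents on the de Bruijn graph of degree $d$ has order $m$. This matrix satisfies $t_W\le N$ and $\|M\|\le N$.*

For fixed $m$ and polylogarithmic $t_W$, the two bounds match up to logarithmic factors. Since $t_W=O(\log n/p)$, the case $m=2$ shows that the threshold $n\approx K^2$ in Theorem 2 is optimal up to such factors.

When $\log(K/d)\gg\log\log n$, the best order of a rapidly mixing matrix is about
$$1+\frac{\log(n/K)}{\log(K/d)}.$$
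The pole of this expression at $d=K$ is where representative neighborhoods become possible.

## 6 Conclusion

A fixed topology can cancel the leading effect of label skew without any representative neighborhood. The degree it needs depends on the number of agents and on whether its weights are symmetric.

Our guarantees concern the network average, which agents can approximate by a final gossip phase. We have not optimized constants or run experiments. It remains open to close the logarithmic gaps and to extend Theorem 3 to general class proportions.

# Appendix

## A Details on Example 1

The de Bruijn matrix on $\mathbb F_d^N$ puts weight $1/d$ from $(z_0,\dots,z_{N-1})$ on each $(z_1,\dots,z_N)$. It is doubly stochastic and $W^N=J$, so $t_W\le N$ and $\|M\|\le N$. Its stationary walk is $(z_t,\dots,z_{t+N-1})$, with the $z_t$ independent and uniform. For $N\ge2$ it has $\|A\|=1$, so Proposition 1 applies to it but Theorem 1 does not.

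**Lemma 1.** *Give each vertex one class. If the classes seen by the walk at any $m$ distinct times are independent and uniform, then $W$ has order $m$.*

*Proof.* Write $M=\sum_{t=1}^N(W^t-W^N)$ and let $2\le j\le m$. For positive exponents, $\frac1n\mathbf 1^\top D_{k_1}W^{t_1}\cdots W^{t_{j-1}}D_{k_j}\mathbf 1$ is the probability of prescribed classes at $j$ distinct times, so it equals $K^{-j}$. Expanding gives $\mathcal E(k_1,\dots,k_j)=K^{-j}(N-N)^{j-1}=0$. ∎

In Example 1, the nonzero linear forms determined by the class at time 0 are $z_1$, $z_0+z_2$ and $z_0+z_1+z_2$. No nontrivial time shift of one of them belongs to this list. The classes at two distinct times are therefore independent and uniform.

## B Proof of Theorem 1

### B.1 Notations and Overview

For a matrix $X$ with rows $X_1,\dots,X_n$, put $|X|=\|X\|_F/\sqrt n$. At time $t$, let $\Delta_t$, $G_t$ and $\Xi_t$ have as rows the deviations $\theta_i^{(t)}-\bar\theta^{(t)}$, the gradients $\nabla f_i(\theta^{(t)}_i)$ and the gradient noises. Let $\bar g_t$ and $\bar\xi_t$ be the row means of $G_t$ and $\Xi_t$. Then
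$$\bar\theta^{(t+1)}=\bar\theta^{(t)}-\eta(\bar g_t+\bar\xi_t),\qquad\Delta_{t+1}=A\big(\Delta_t-\eta(G_t+\Xi_t)\big).\tag{2}$$

Define $\mathcal H_tX=\frac1n\sum_i\nabla^2f_i(\bar\theta^{(t)})X_i$, so that $\|\mathcal H_tX\|\le L|X|$. Since $\|A\|\le1-p/2$, both $\|M\|$ and $\|I+M\|$ are at most $2/p$. We take $c$ small enough that $\eta L\le p/8$.

We apply the descent argument to the corrected average
$$y_t=\bar\theta^{(t)}-\eta\mathcal H_t(I+M)\Delta_t,\qquad\|y_t-\bar\theta^{(t)}\|\le\tfrac{2\eta L}p|\Delta_t|.\tag{3}$$

### B.2 Needed Lemmas

**Lemma 2** (Consensus). $(\mathbb E|\Delta_t|^4)^{1/4}\le4\eta\tau/p$.

*Proof.* In (2), compare each stochastic gradient with its value at $\bar\theta^{(t)}$ for the same sample. By Assumptions 1, 3 and 4 and Minkowski's inequality, $\delta_t=(\mathbb E|\Delta_t|^4)^{1/4}$ satisfies
$$\delta_{t+1}\le(1-p/2)(1+\eta L)\delta_t+\eta\tau\le(1-p/4)\delta_t+\eta\tau .$$
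The claim follows from $\delta_0=0$. ∎

**Lemma 3** (Noise). *The vector $\nu_t=\bar\xi_t-\eta\mathcal H_tM\Xi_t$ has mean zero given the past, and $\mathbb E\|\nu_t\|^2\le4\sigma^2/n$.*

*Proof.* Condition on the past. Put $H_i=\nabla^2f_i(\bar\theta^{(t)})$ and $R_{jk}=\sum_i(A^k)_{ij}H_i$. Since $A^k=W^k-J$, we have $\|R_{jk}\|\le2L$.

Let $P_\Pi$ project onto the column space of $\Pi$. For unit vectors $a,b$, the vector $(a^\top H_ib)_i$ lies in that space and has norm at most $L\sqrt n$. Hence $\|R_{jk}\|\le L\sqrt n\|P_\Pi A^ke_j\|$, and
$$\tfrac1n\textstyle\sum_j\|R_{jk}\|^2\le L^2\|P_\Pi A^k\|_F^2\le L^2Ke^{-pk}.$$
By independence across agents and Minkowski's inequality,
$$\mathbb E\|\mathcal H_tM\Xi_t\|^2\le\frac{\sigma^2}{n^2}\sum_j\Big\|\sum_{k\ge1}R_{jk}\Big\|^2\le\frac{\sigma^2L^2}n\Big(\sum_{k\ge1}\min\{2,\sqrt Ke^{-pk/2}\}\Big)^2 .$$
The last sum is at most $C\log K/p$, so the stepsize condition gives the claim. ∎

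**Lemma 4** (Descent). *With $\gamma_t^2=\mathbb E\|\nabla f(y_t)\|^2$, we have $\mathbb Ef(y_{t+1})\le\mathbb Ef(y_t)-\frac\eta2\gamma_t^2+C\eta V$.*

*Proof.* Taylor's formula gives $\bar g_t=\nabla f(\bar\theta^{(t)})+\mathcal H_t\Delta_t+r_t$ with $\|r_t\|\le\frac Q2|\Delta_t|^2$. Since $(I+M)A=M$,
$$(I+M)(\Delta_{t+1}-\Delta_t)=-\Delta_t-\eta M(G_t+\Xi_t).$$
The term $\mathcal H_t\Delta_t$ therefore cancels in the update of $y_t$. We get $y_{t+1}=y_t-\eta(\nabla f(y_t)+\nu_t+e_t)$, where
$$e_t=\nabla f(\bar\theta^{(t)})-\nabla f(y_t)+r_t-\eta\mathcal H_tMG_t+s_t,\qquad s_t=(\mathcal H_{t+1}-\mathcal H_t)(I+M)\Delta_{t+1}.$$

Comparing $G_t$ with the gradients at $\bar\theta^{(t)}$ gives $\|\mathcal H_tMG_t\|\le\kappa+2L^2|\Delta_t|/p$. Also,
$$\|s_t\|\le\tfrac2p|\Delta_{t+1}|\min\{2L,\;Q\eta\|\bar g_t+\bar\xi_t\|\},\qquad\|\bar g_t\|\le\|\nabla f(y_t)\|+2L|\Delta_t| .$$
Using $\min\{2L,a+b+b'\}\le\sqrt{2La}+\sqrt{2Lb}+b'$ and then Young's inequality,
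$$\|s_t\|\le\tfrac18\|\nabla f(y_t)\|+\sqrt{L\eta}\,\|\bar\xi_t\|+\frac{CQ}{p^2}\big(|\Delta_t|^2+|\Delta_{t+1}|^2\big).$$
With (3) and Lemma 2, these bounds give $\epsilon_t:=(\mathbb E\|e_t\|^2)^{1/2}\le\gamma_t/8+C\sqrt V$.

Smoothness and Lemma 3 yield
$$\mathbb Ef(y_{t+1})\le\mathbb Ef(y_t)-\eta\gamma_t^2+\eta\gamma_t\epsilon_t+\tfrac32L\eta^2\big(\gamma_t^2+4\sigma^2/n+\epsilon_t^2\big).$$
Now use $\gamma_t\epsilon_t\le\gamma_t^2/4+CV$, $\epsilon_t^2\le\gamma_t^2/32+CV$ and $L\eta\le1/8$. ∎

### B.3 End of the Proof

We have $y_0=\theta^{(0)}$. By (3) and Lemma 2, $L^2\mathbb E\|y_t-\bar\theta^{(t)}\|^2\le CV$. Summing Lemma 4 thus gives
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar\theta^{(t)})\|^2\le C\Big(\frac{f_0}{\eta T}+V\Big).$$
The choice $\eta=c\min\{\frac{n\varepsilon}{L\sigma^2},\frac{\sqrt\varepsilon}\kappa,\frac{\varepsilon^{1/4}}{\sqrt\Gamma},\frac p{L\log K}\}$ proves (1).

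In the strongly convex case, insert $\gamma_t^2\ge2\mu(\mathbb Ef(y_t)-f^\star)$ in Lemma 4 and unroll. Conclude with $f(\theta)-f^\star\le2(f(y)-f^\star)+L\|\theta-y\|^2$ and $\mu\le L$. ∎

## C Proof of Theorem 2

Since $\ell\ge1/n$, taking $c$ small forces $n$ to be large. Put $\omega=\ell\sqrt{\log n/n}+\ell^2\log n$. The hypothesis gives
$$n\omega\log n+n\ell^2\log^3n+\ell\log n\le C\sqrt c.\tag{4}$$
Below, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise norms. A *matching* is a set of vertex-disjoint non-loop arcs. The non-loop arcs of any permutation split into three matchings, by coloring each cycle.

### C.1 A Sampling Lemma

**Lemma 5.** *Let $\mathcal X$ consist of at most $N$ vectors in $\mathbb R^N$ with $\|x\|_\infty,\|x\|_2^2\le32\ell$. Let $\mathcal K_1$ and $\mathcal K_2$ be the absolutely convex hulls of $\mathcal X$ and of $\{xx'^\top:x,x'\in\mathcal X\}$. Let $(a_s,b_s)_{s\le q}$ be a uniformly random matching of any size $q\le N/2$, and let $\mathcal I=\{a_1,\dots,a_q\}$. For $\psi(t)=t$ or $\psi(t)=|t|$,*
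$$\mathbb E\sup_{x\in\mathcal K_1}\Big|\sum_{a\in\mathcal I}\psi(x_a)-\frac qN\sum_a\psi(x_a)\Big|\le C\sqrt{\ell\log n},\tag{5}$$
$$\mathbb E\sup_{\Phi\in\mathcal K_2}\Big|\sum_s\psi(\Phi_{a_sb_s})-\frac1{N-q}\sum_{a\in\mathcal I,\,b\notin\mathcal I}\psi(\Phi_{ab})\Big|\le C\omega.\tag{6}$$

*Proof.* We first reduce to independent sampling. Let $S$ be the 0/1 matrix of a uniform random map $[k]\to[k]$, with $k\ge2$. Choose $P$ uniformly among the permutation matrices that agree with $S$ in the most rows.

The joint law is invariant under row permutations and under column permutations. Hence $P$ is uniform and $\mathbb E[S\mid P]=\alpha P+(1-\alpha)J_k$ for some constant $\alpha$. The number of agreements is the size of the image of the map. Taking expectations,
$$\alpha k+1-\alpha=k\big(1-(1-1/k)^k\big),\qquad\text{so}\qquad\alpha=1-(1-1/k)^{k-1}\ge\tfrac12 .$$
By Jensen's inequality, the expectation of any seminorm of $P-J_k$ is at most twice that of $S-J_k$.

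A uniform injection is a restriction of a uniform permutation. At the cost of a factor 2, we may therefore take the $a_s$ independent and uniform in (5), counted with multiplicity. In (6), we condition on the $a_s$ and take the $b_s$ independent and uniform outside $\mathcal I$.

Symmetrization introduces independent signs $\epsilon_s$ at the cost of a factor 2. The contraction principle removes the 1-Lipschitz map $\psi$, which fixes 0, at the cost of another factor 2 (Ledoux and Talagrand, 1991, Theorem 4.12). The suprema are now attained at generators. It remains to bound the expectations of
$$\max_{x\in\mathcal X}\Big|\sum_s\epsilon_sx_{a_s}\Big|\qquad\text{and}\qquad\max_{x,x'\in\mathcal X}\Big|\sum_s\epsilon_sx_{a_s}x'_{b_s}\Big| .$$
The first sums have variance $O(\ell)$ and terms $O(\ell)$. The second have variance $O(\ell^2/N)$ and terms $O(\ell^2)$. Bernstein's inequality and a union bound give (5) and (6), using $\ell\log n\le1$. ∎

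### C.2 Analysis of Algorithm 1

**Step 1: a feasible $\lambda$ gives order 2.** We have $B_{a_sb_s}\ge1/3$, so $W$ is nonnegative. It is doubly stochastic and has degree at most 6.

In the orthonormal basis of pair sums and pair differences, $A=(B-J_N)\oplus\Lambda$. The selected arcs form a matching, so $\Lambda^2=0$ and $\|\Lambda\|\le1/6$. Hence $M=M_B\oplus\Lambda$ and
$$U^\top MU=X^\top M_BX+Y^\top\Lambda Y=0 .$$

**Step 2: the base graph.** By Bordenave and Collins (2019), the norm of $P_1+P_2+P_3$ on $\mathbf 1^\perp$ converges in probability to the norm of a sum of three free Haar unitaries. That norm is $2\sqrt2$ (Akemann and Ostrand, 1976). With probability $1-o(1)$ we thus have $\|B-J_N\|\le0.945$, which gives $p\ge1/10$.

Follow a fixed word of length $k\le N/2$ in $P_1,P_2,P_3$ from a fixed vertex. Until a vertex repeats, each step reveals a fresh value that is uniform among at least $N-k$ vertices. A repetition therefore has probability at most $2k^2/N$, and $\mathbb E\operatorname{tr}B_0^k\le2k^2$.

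Put $k_0=\lceil20\log n\rceil$. By Markov's inequality, with probability at least $0.9$,
$$\sum_{k\le k_0}\operatorname{tr}B_0^k\le C\log^3n.\tag{7}$$
In particular $P_1$ has at most $N/4$ fixed points, so it contains a matching of size $q$.

**Step 3: the pairing.** Let $S$ be the involution exchanging the two members of each pair, and let $P=UU^\top$. Then $\Sigma:=Y^\top Y=\frac12(I-U^\top SU)$, and
$$\|U^\top SU\|_F^2=\sum_{i,j}P_{ij}P_{S(i)S(j)},\qquad|P_{ij}|\le\ell .$$
The terms with $j\in\{i,S(i)\}$ contribute at most $2n\ell^2$.

Given $j\notin\{i,S(i)\}$, the pair $(S(i),S(j))$ is uniform on a set that omits at most $5n$ of the $n^2$ index pairs. The entries of $P$ sum to zero, so $P_{S(i)S(j)}$ has conditional mean $O(\ell/n)$. Hence $\mathbb E\|U^\top SU\|_F^2\le Cn\ell^2$, and $\Sigma\succeq I/4$ with probability at least $0.99$.

Fix $P_1,P_2,P_3$ and the pairing so that the events of Steps 2 and 3 hold. Only the relabeling remains random. Define
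$$\hat X=X\Sigma^{-1}Y^\top,\qquad\hat Y=Y\Sigma^{-1}Y^\top .$$
The rows of $X$ and $Y$ have squared norm at most $2\ell$, and $\|X\|,\|Y\|\le1$. So the columns of $\hat X$, and those of $\hat Y$, satisfy the hypothesis of Lemma 5. The columns of $\hat X$ sum to zero, and $\hat Y$ projects onto the range of $Y$.

**Step 4: the feedback to be cancelled is small.** Let $R$ be the 0/1 matrix of a uniformly random matching of size $q'\le N/2$, with tail set $\mathcal I$. For columns $x,x'$ of $\hat X$, Cauchy–Schwarz gives
$$\frac1{N-q'}\Big|\sum_{a\in\mathcal I,\,b\notin\mathcal I}x_ax'_b\Big|\le C\sqrt{\ell/N}\,\Big|\sum_{a\in\mathcal I}x_a\Big| .$$
Thus (5) and (6), with $\psi(t)=t$, yield $\mathbb E\|\hat X^\top R\hat X\|_{\max}\le C\omega$.

The matrix $B^k$ is an average of permutation matrices. Each is the sum of a diagonal part and three matchings, and the relabeling makes each matching uniform. Since $\hat X^\top J_N=0$,
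$$\mathbb E\|\hat X^\top(B-J_N)^k\hat X\|_{\max}\le C\omega+C\ell^2\operatorname{tr}B_0^k .$$
The terms with $k>k_0$ sum to at most $32\ell\sum_{k>k_0}0.945^k\le C\ell/n\le C\ell^2$. By (4), (7) and Markov's inequality, with probability at least $0.99$,
$$\|\hat X^\top M_B\hat X\|_{\max}\le\frac1{120N}.\tag{8}$$

**Step 5: the selected arcs cover every direction.** Apply Lemma 5 to the selected matching and the columns of $\hat Y$, with $\psi(t)=|t|$. By (4), with probability at least $0.99$ the suprema in (5) and (6) are at most $0.04$ and $1/(20N)$ respectively.

A vector $x$ in the range of $Y$ with $\|x\|_1=1$ equals $\hat Yx$, so it lies in $\mathcal K_1$. Since $0.24\le q/N\le0.25$, it has $\ell_1$ mass at least $1/5$ on $\mathcal I$ and at least $1/2$ outside $\mathcal I$.

Now let $\Phi=Y\Psi Y^\top$, with $\Psi\in\mathbb R^{r\times r}$ and $\|\Phi\|_1=1$. Its rows and columns lie in the range of $Y$, so it has mass at least $1/10$ on $\mathcal I\times\mathcal I^c$. Also $\Phi=\hat Y\Phi\hat Y\in\mathcal K_2$. By the bound on (6) and homogeneity,
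$$\sum_s|\Phi_{a_sb_s}|\ge\frac{\|\Phi\|_1}{20N}\qquad\text{for every }\Phi=Y\Psi Y^\top.\tag{9}$$

**Step 6: feasibility.** For every $\Psi$, with $\Phi=Y\Psi Y^\top$, inequalities (8) and (9) give
$$|\langle\Psi,X^\top M_BX\rangle|=|\langle\Phi,\hat X^\top M_B\hat X\rangle|\le\frac{\|\Phi\|_1}{120N}\le\frac16\sum_s|y_{a_s}^\top\Psi y_{b_s}| .$$
The right side is the support function of the compact convex set $\{\sum_s\lambda_sy_{a_s}y_{b_s}^\top:\|\lambda\|_\infty\le\frac16\}$. This set therefore contains $-X^\top M_BX$. The failure probabilities sum to less than $1/2$. ∎

## D Additional Results and Proofs

### D.1 Proof of Proposition 1

Translate so that $\theta^\star=0$, and write $\nabla h_k(\theta)=H_k\theta+b_k$. The expected iterates follow the noiseless recursion, which is a $(1-\eta\mu)$-contraction.

Let $g$ stack the local gradients at the fixed point, and let $G$ stack the vectors $\nabla f_i(\bar\theta_\eta)$. By (2), $g$ has mean zero and the deviations from the average are $-\eta Mg$. With $\mathbf H=\sum_kD_k\otimes H_k$, this gives $g=G-\eta\mathbf HMg$. For $\rho\le1/2$, averaging the Neumann series yields
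$$0=\nabla f(\bar\theta_\eta)+\sum_{j\ge1}(-\eta)^j\sum_{k_0,\dots,k_j}\mathcal E(k_0,\dots,k_j)\,H_{k_0}\cdots H_{k_{j-1}}\nabla h_{k_j}(\bar\theta_\eta).\tag{10}$$
The $j$-th term has norm at most $\rho^j|G|$. Order $m$ removes the terms with $j<m$. Therefore $\mu\|\bar\theta_\eta\|\le2\rho^m(L\|\bar\theta_\eta\|+\zeta_\star)$, which gives the bound.

Conversely, suppose that $\mathcal E(l_0,\dots,l_j)\ne0$, with $1\le j<m$ minimal. Work in $\mathbb R^{j+1}$ with basis $e_0,\dots,e_j$, and set
$$H_k=3I+\sum_{s<j:\;l_s=k}(e_se_{s+1}^\top+e_{s+1}e_s^\top),\qquad b_k=(\mathbb 1_{k=l_j}-\bar\pi_{l_j})e_j .$$
Then $I\preceq H_k\preceq5I$ and $\theta^\star=0$. The $(0,j)$ entry of $H_{k_0}\cdots H_{k_{j-1}}$ is $\prod_{s<j}\mathbb 1_{k_s=l_s}$. Summing $\mathcal E$ over its last argument gives zero, because $M\mathbf 1=0$.

Hence coordinate 0 of the $j$-th term in (10) is $(-\eta)^j\mathcal E(l_0,\dots,l_j)+O(\eta^{j+1})$. Earlier terms vanish and later ones total $O(\eta^{j+1})$. The bias is therefore not $O(\eta^m)$. ∎

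### D.2 Proof of Proposition 2

The upper bounds follow from (1) with $\sigma=0$ and $\tau\le1$. We may take $\tau=0$ when $A\Pi=0$.

For the lower bounds, constants may depend on $W$ and $\Pi$. Start from $(0,0,\frac12)$, with losses
$$h_k(x,y,z)=\mu\phi_k(x)-\tfrac14\sin(16\sqrt\varepsilon\,y)+\tfrac12z^2,\qquad\phi_k'(x)=x+\beta_k+\tfrac12\alpha_kw(x).$$
Here $\alpha,\beta\in[-1,1]^K$. Put $u=\Pi\alpha$ and $v=\Pi\beta$, and choose them as follows, always with $v\perp\mathbf 1$.

- If $\Pi^\top M\Pi\ne0$, take $u\perp\mathbf 1$ with $u^\top Mv\ne0$, and $w=\sin$. Set $j=1$.
- Otherwise, if $A\Pi\ne0$, take $Av\ne0$, $\alpha=\mathbf 1$ and $w=1-\cos$. Set $j=2$.
- If $A\Pi=0$, take $\alpha=\beta=0$.

The problem is admissible for $\mu\le1/3$ and small $\varepsilon$.

If $\eta\ge2$, then $|z|\ge1/2$ at all times. So let $\eta<2$. Up to time $t_1=1/(64\eta\varepsilon)$ we have $|16\sqrt\varepsilon y|\le1$, and hence $|\partial_yf|>\sqrt\varepsilon$. This settles the case $A\Pi=0$.

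In the other cases, put $\gamma=\mu\eta$ and $g(x)_i=x_i+v_i+\frac12u_iw(x_i)$. The first coordinates of the agents follow $x\mapsto W(x-\gamma g(x))$. This map is a $(1-\gamma/2)$-contraction. Its fixed point $x^*$ satisfies $\mathbf 1^\top g(x^*)=0$ and $\delta:=(I-J)x^*=-\gamma Mg(x^*)$. Since $g(0)=v\perp\mathbf 1$,
$$\tfrac12\|x^*\|^2\le\langle g(x^*)-v,x^*\rangle=\langle g(x^*)-v,\delta\rangle\le\tfrac32\|x^*\|\|\delta\| .$$
Thus $\|x^*\|\le3\gamma\|M\|(\|v\|+\frac32\|x^*\|)$. For small $\gamma$, it follows that $x^*=O(\gamma)$ and $\delta=-\gamma Mv+O(\gamma^2)$.

The mean of $x^*$ is $\bar x^*=-u^\top w(x^*)/(2n)$. For $j=1$ it equals $\gamma u^\top Mv/(2n)+O(\gamma^2)$. For $j=2$ we have $|\bar x^*|\ge\|\delta\|^2/(8n)$, and $Mv=(I-A)^{-1}Av\ne0$. Fixing $\mu$ small enough, we obtain $|\bar x^*|\ge c_1\eta^j$ for all $\eta<2$, with $c_1>0$.

After time $t_1$, the distance to $x^*$ is $O(e^{-\mu/(128\varepsilon)})=o(\sqrt\varepsilon)$. Moreover $|\partial_xf|\ge\mu|x|/2$. So if $c_1\eta^j\ge4\sqrt\varepsilon/\mu$, accuracy $\varepsilon$ is never reached. Otherwise it takes at least $t_1=\Omega(\varepsilon^{-1-1/(2j)})$ steps. ∎

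### D.3 Proof of Proposition 3

Each column of $W$ has squared norm at least $1/d$, and all entries of $W$ and $\Pi$ are nonnegative. Hence
$$\|A\Pi\|_F^2=\|W\Pi\|_F^2-n\|\bar\pi\|^2\ge\|\Pi\|_F^2/d-n\|\bar\pi\|^2,$$
which proves part 1.

If $W$ is symmetric, the inequality $\lambda/(1-\lambda)\ge\lambda+\lambda^2/2$ on $(-1,1)$ gives $M\succeq A+A^2/2$. Since $\operatorname{tr}\Pi^\top A\Pi\ge-n\|\bar\pi\|^2$,
$$\operatorname{tr}\Pi^\top M\Pi\ge\frac{\|\Pi\|_F^2}{2d}-\frac32n\|\bar\pi\|^2,$$
which proves part 2.

Finally, $\|A\|\le1$ implies $\sum_{t>t_W}\|A^t\|\le t_W\sum_{j\ge1}(2n)^{-j}\le t_W/n$. Also $\sum_{t=1}^{t_W}A^t\ge W-t_WJ$ entrywise. Therefore
$$M+2t_WJ\ge W\quad\text{entrywise}.\tag{11}$$
Under order 2, this gives $2t_Wn\|\bar\pi\|^2\ge\operatorname{tr}\Pi^\top W\Pi\ge\min_iW_{ii}\,\|\Pi\|_F^2$, which is part 3. ∎

### D.4 Proof of Theorem 3

**Part 1.** Choose agents $i_1,\dots,i_m$ with $W_{i_si_{s+1}}\ge1/d$, and let $k_s$ be the class of $i_s$. Put $R=M+2t_WJ$. By (11),
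$$\tfrac1n\mathbf 1^\top D_{k_1}RD_{k_2}\cdots RD_{k_m}\mathbf 1\ge\frac1{nd^{m-1}} .$$
Expand each $R$ on the left. Every factor $J$ splits the expression into a product of feedback coefficients. Those of length 1 equal $1/K$, and those of lengths $2,\dots,m$ vanish. The left side is thus $(2t_W)^{m-1}K^{-m}$. Rearranging gives the claim.

**Part 2.** Draw $\beta_1,\dots,\beta_s$ independently and uniformly among the polynomials of degree less than $N$ over $\mathbb F_d$. Write $\beta_i=\sum_a\beta_{ia}x^a$. Give the vertex $(z_0,\dots,z_{N-1})$ the class $(\sum_a\beta_{ia}z_a)_{i\le s}\in\mathbb F_d^s$.

Identify $z_a$ with $x^a$. The class seen by the walk at time $t$ then consists of the linear forms $x^t\beta_1,\dots,x^t\beta_s$. By Lemma 1, it suffices that the forms at any $m$ distinct times be linearly independent. This also ensures that each class has exactly $n/K$ vertices.

A dependence is a nonzero vector $v\in\mathbb F_d[x]^s$, involving at most $m$ powers of $x$, with $\sum_iv_i\beta_i=0$. Take one involving the fewest powers, and shift it so that its lowest power is 0. Its consecutive exponents differ by less than $N$, since otherwise it would split into two dependences. There are at most $K^mN^{m-1}$ candidates of this form. Dividing a dependence by the gcd of its entries preserves the equation.

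*Claim.* If the entries of $v$ have gcd 1 and largest degree $D$, then $\Pr[\sum_iv_i\beta_i=0]\le d^{-N-\min\{N,D\}}$.

To prove this, let $\mathcal V_j=\{\sum_iv_i\beta_i:\deg\beta_i<j\}$, with $\mathcal V_0=\{0\}$. The probability is $d^{-\dim\mathcal V_N}$. For $j\ge1$ we have $\mathcal V_{j+1}=\mathcal V_j+x\mathcal V_j$ and $x\mathcal V_{j-1}\subseteq\mathcal V_j\cap x\mathcal V_j$. So $\varphi(j)=\dim\mathcal V_j-j$ is concave, with $\varphi(0)=0$.

For large $j$, Bézout's identity puts all polynomials of degree less than $D$ in $\mathcal V_j$. Division by an entry of degree $D$ then shows that $\mathcal V_j$ consists of all polynomials of degree less than $j+D$. Thus $\varphi$ is eventually equal to $D$. Being concave and integer-valued, it increases by at least 1 at each step until it reaches $D$. Hence $\varphi(N)\ge\min\{N,D\}$, which proves the claim.

Since $K/d\ge d$, the hypothesis on $n$ implies $N\ge m-1$. Each candidate that has degree at least $m-1$ after division by the gcd is a dependence with probability at most $d^{-N-m+1}$. For each degree $D\le m-2$, we sum over all vectors with gcd 1, of which there are at most $K^{D+1}$. A dependence therefore exists with probability at most
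$$\frac Kn\Big[\Big(\frac{NK}d\Big)^{m-1}+\sum_{D=0}^{m-2}\Big(\frac Kd\Big)^D\Big]\le\frac{2K}n\Big(\frac{NK}d\Big)^{m-1}<1 .$$
Some choice of $\beta_1,\dots,\beta_s$ thus has no dependence, and the resulting placement has order $m$. ∎
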